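# One-step couplings of blocked Gibbs samplers and the cost of a third crossed factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-step coupling of a blocked Gibbs sampler (BGS) tries to make two chains meet at every update. It needs no tuning and has been reported to work well for crossed random effect models. We ask how its meeting time depends on the number $F$ of crossed factors. For every Gaussian target, we prove that the blockwise reflection coupling meets in a time polynomial in the relaxation time of the reversible BGS, uniformly in the dimension of the blocks. For the vanilla BGS on well-connected designs with about $n$ observations per level, that relaxation time is of order $n$. We show that the expected meeting time is of exact order $n\log n$ if $F=2$, and $n^{F/2}$ if $F\ge3$. We then study couplings that are maximal coordinate by coordinate, on sparse balanced designs with $N$ observations. With two factors they meet in $O(\log N)$ sweeps. With three or more factors, a typical design and moderately informative data, all of them need $e^{cN}$ sweeps, although the relaxation time is bounded.

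## 1 Introduction

Unbiased Markov chain Monte Carlo runs two coupled copies of a chain until they meet, and uses their differences to remove the initialization bias (Glynn and Rhee, 2014; Jacob et al., 2020). Its cost is governed by the meeting time. For a Gibbs sampler the simplest construction, which goes back to Johnson (1998), couples each pair of full conditionals maximally. This is called a *one-step* coupling. A *two-step* coupling instead uses common random numbers until the distance between the chains falls below a threshold.

Ceriani, Pandolfi and Zanella (2024), CPZ below, prove that two-step couplings of reversible Gaussian BGSs meet within the relaxation time, up to logarithmic factors. They also observe that one-step couplings perform well on crossed effect models, and leave their analysis open.

Here we ask whether that good performance survives as crossed factors are added. We first give a guarantee for all Gaussian targets. We then show that the behavior changes between two and three factors, through two distinct mechanisms. When whole blocks are coupled, the difference between the chains moves like a random walk whose dimension is the number of factors, so the third factor makes it transient. When coordinates are coupled separately, disagreements reproduce like a branching process, and the third factor can make it supercritical.

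Section 2 presents the model and earlier work, and Section 3 defines the couplings. Section 4 contains the general bound and Section 5 the results for crossed effects. Proofs are collected in Appendix A.

## 2 Motivation and objectives

**Model 1 (Gaussian crossed random effects).** Observation $o\in\{1,\dots,N\}$ belongs to level $i_k[o]\in\{1,\dots,I_k\}$ of factor $k\in\{1,\dots,F\}$, and
$$y_o\mid\mu,a\sim N\Big(\mu+\sum_{k=1}^F a_{k,i_k[o]},\ \tau_0^{-1}\Big),\qquad a_{k,i}\sim N(0,\tau_k^{-1}),\qquad p(\mu)\propto1 .$$
The precisions and $F\ge2$ are fixed. The posterior $\pi$ is Gaussian, of dimension $d=1+\sum_kI_k$.

The *vanilla* BGS updates $\mu,a_1,\dots,a_F$ in turn. The *collapsed* BGS draws, for each $k$, first $\mu\mid a_{-k}$ and then $a_k\mid\mu,a_{-k}$ (Papaspiliopoulos et al., 2020). In both, the coordinates of $a_k$ are conditionally independent.

### 2.1 Asymptotic regimes of interest

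We write $\Sigma$ for the target covariance, $\Delta$ for the block-diagonal part of $\Sigma^{-1}$, and $Q=\Delta^{-1/2}\Sigma^{-1}\Delta^{-1/2}$.

**Regime 1 (many observations per level).** A constant $\gamma\in(0,1)$ is fixed and $n\to\infty$. Each level has between $\gamma n$ and $n$ observations, $\log d\le\sqrt n$, and all but $F$ eigenvalues of $Q$ are at least $\gamma$.

There are always $F$ small eigenvalues, because constants can be moved between blocks without changing the likelihood. The last condition says that there are no others. It holds for complete tables, where the remaining eigenvalues are at least 1. Pandolfi et al. (2024) study this spectral structure for incomplete designs.

**Regime 2 (sparse balanced designs).** Each level of factor $k$ has exactly $n_k$ observations, the $n_k$ are fixed, and $N\to\infty$. In a *random design*, the assignments of observations to levels are uniform subject to these counts, and independent across factors.

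### 2.2 Related literature

The closest guarantees for one-step couplings assume weak dependence in the sense of Dobrushin (1970). Papp and Power (2026) use such conditions to obtain contraction of coordinatewise maximal couplings of Gibbs samplers. Theorem 3(a) builds on the same argument, whereas Theorem 1 needs no weak dependence.

Biswas et al. (2022) compare one-step and two-step strategies for shrinkage priors. In statistical physics, the failure of a coupling long after the chain has equilibrated is known as damage spreading (Bernard et al., 2010). We are not aware of earlier results on the exact order of one-step meeting times in crossed models, or on their dependence on $F$.

## 3 Background on one-step couplings

### 3.1 Notation

Consider a Gaussian target with $K\ge2$ blocks, updated in the order $1,\dots,K$. Time is counted in sweeps, and $T=\min\{t:X^t=Y^t\}$. Write $Q=I+L+L^\top$ with $L$ strictly block lower triangular, and set
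$$\lambda=\lambda_{\min}(Q)\in(0,1],\qquad M=I+L,\qquad B=I-M^{-1}Q .$$
Then $B$ is the autoregressive matrix of the BGS in normalized coordinates (Roberts and Sahu, 1997).

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|z|_Q^2=z^\top Qz$. Each block of $Q$ has norm at most 1, so $\|Q\|,\|L\|,\|M\|\le K$. The identity $M+M^\top=I+Q$ gives $\|M^{-1}\|\le2$ and
$$|z|_Q^2-|Bz|_Q^2=|M^{-1}Qz|^2. \tag{1}$$
The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

### 3.2 Two coupling strategies

A **factorized coupling** draws the pairs of coordinates in a conditionally independent block independently, each pair from a maximal coupling. The joint law of the two draws on failure is arbitrary and may depend on the current states.

The **block reflection coupling** applies the maximal reflection coupling (Bou-Rabee et al., 2020) to each whole block. In normalized coordinates, let the conditional means differ by $2m$, and let $G$ be the standard Gaussian noise of the first chain. The second chain copies the new value of the first with probability $\min\{1,e^{-2\langle m,G\rangle-2|m|^2}\}$. Otherwise its noise is the reflection of $G$ in $m^\perp$.

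We track the normalized difference $z^t=\frac12\Delta^{1/2}(X^t-Y^t)$. The next lemma is the discrete form of a familiar property of reflection couplings (Lindvall and Rogers, 1986).

**Lemma 1.** *Under the block reflection coupling, the update of block $k$ replaces $z_k$ by $\beta\,m_k/|m_k|$, or by $0$ if $m_k=0$. Here $m_k=-\sum_{l\ne k}Q_{kl}z_l$, and $\beta$ is the position at time 1 of a standard Brownian motion started at $|m_k|$ and absorbed at $0$. Consequently*
$$z^{t+1}=Bz^t+M^{-1}\xi^{t+1},\tag{2}$$
*where the successive blocks $\xi_k^{t}$ are martingale differences. Their norms have conditional second moment at most 1, and conditional moments of every order bounded by universal constants. Moreover, for a universal $c>0$,*
$$\Pr(T\le1\mid z^0=z)\ge c^Ke^{-K^2|z|^2}.\tag{3}$$

## 4 Bounds for one-step couplings of Gaussian Gibbs samplers

**Theorem 1 (Dimension-free bound).** *There is a universal constant $C$ such that, for every Gaussian target with $K$ blocks, the block reflection coupling satisfies*
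$$\mathbb E[T\mid X^0,Y^0]\le\frac{CK^2}{\lambda}\log\Big(2+|\Sigma^{-1/2}(X^0-Y^0)|\Big)+\Big(\frac2\lambda\Big)^{CK^5}.$$

The bound involves no threshold, no block sizes and no condition number of $\Sigma$.

The polynomial dependence on $1/\lambda$ is the delicate part. Failed attempts can keep $|z^t|^2$ at the scale $1/\lambda$, where (3) only gives a success probability exponentially small in $1/\lambda$. We show instead that each halving of the scale costs a constant factor in probability.

**Lemma 2.** *Let $J\ge i\ge0$ be integers and suppose $\mathbb E|z^0|^2\le64K^32^J$. Then, for $t=8K^2(2^J-2^i)$,*
$$\Pr\big(|z^t|^2\le128K^32^i\big)\ge\tfrac14\,e^{-196K^5(J-i)}.$$

The proof compares the coupling with one whose target receives a growing ridge penalty. Theorem 2 shows that the exponent in Theorem 1 must be at least $(K-1)/2$. We do not know its optimal value.

### 4.1 Connection to relaxation times

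The forward-backward BGS has relaxation time $(1-\|B\|_Q^2)^{-1}$, where $\|\cdot\|_Q$ is the operator norm for $|\cdot|_Q$. By (1), this lies between $1/(4\lambda)$ and $K^2/\lambda$. For fixed $K$ we therefore use $1/\lambda$ as the relaxation time.

A two-step coupling of the forward BGS attains this scale up to a logarithm. Indeed, by Lemma 3 below, common random numbers halve $|z|$ every $\lceil2K^2/\lambda\rceil$ sweeps, and (3) applies once $|z|\le1$. The lower bounds in the next section are thus caused by the one-step strategy.

## 5 Application to Gaussian crossed effect models

In this section $X^0$ and $Y^0$ are independent draws from $\pi$.

### 5.1 Block reflection couplings

**Theorem 2 (Exact order).** *Consider the vanilla BGS in Regime 1, with the block reflection coupling. Then $1/\lambda\asymp n$ and, for large $n$,*
$$\mathbb E[T]\asymp\begin{cases}n\log n,&F=2,\\ n^{F/2},&F\ge3.\end{cases}$$
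*The constants depend only on $F$, $\gamma$ and the precisions.*

To interpret the result, note that the $F$ weakly identified directions carry a difference of size $\sqrt n$. Reflection moves this difference by steps of order 1, and the chains can meet only when it is of order 1 in all $F$ directions at once. The two orders in Theorem 2 are those of the time a random walk needs to find the center of an $F$-dimensional box of side $\sqrt n$.

For a complete table with equally sized factors and $F\ge3$, the relaxation time is of order $N^{1-1/F}$. The meeting time is of order $N^{(F-1)/2}$.

In Regime 2 the relaxation time is bounded, and Theorem 1 gives the following.

**Corollary 1.** *In Regime 2, for every $F$ and every design, the block reflection coupling of the vanilla BGS has $\mathbb E[T]=O(\log N)$.*

### 5.2 Factorized couplings

CPZ recommend a fully factorized strategy for Metropolis updates of conditionally independent blocks. Their argument is that, for a product target, the meeting time is a maximum of independent variables. In a crossed model, however, a disagreement in one block can undo agreements in the others. The next result accounts for this feedback. Put $\kappa_k=\tau_k/\tau_0$.

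**Theorem 3 (Logarithmic and exponential phases).** *Consider the vanilla or collapsed BGS in Regime 2, with any factorized coupling.*

*(a) If $\displaystyle\sum_{k=1}^F\frac{n_k}{2n_k+\kappa_k}<1$, then $\mathbb E[T]=O(\log N)$ for every design. This condition always holds when $F=2$.*

*(b) If all $n_k\ge3$ and $\displaystyle\sum_{k=1}^F\frac{n_k-2}{2n_k-2+\kappa_k}>1$, there is $c>0$ such that, with probability tending to one over the random design, every factorized coupling satisfies*
$$\Pr(T\le e^{cN})\le e^{-cN}.$$

With three factors and equal precisions, six observations per level suffice for (b). By Corollary 1, coupling a block jointly rather than coordinatewise then reduces the meeting time of the vanilla BGS from exponential to logarithmic.

When $n_k=n$ and $\kappa_k=\kappa$, the two conditions read $\kappa>(F-2)n$ and $\kappa<(F-2)n-2(F-1)$. They locate the transition within a window whose width does not grow with $n$.

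**Remark 1.** Our results concern exact Gaussian updates with fixed precisions. They do not cover the Metropolis-within-Gibbs experiments of CPZ. They do show that conditional independence within blocks is not enough to make a factorized coupling scalable.

## A Proofs

### A.1 Proof of Lemma 1

Put $a=|m_k|$ and $g=\langle m_k/a,G\rangle$. On failure the new half-difference is $(a+g)m_k/a$. Given $g$, the success probability is $\min\{1,e^{-2a(a+g)}\}$, which is the probability that a Brownian bridge from $a$ to $a+g$ hits zero. This proves the first claim.

Hence $\xi_k=(\beta-a)m_k/a$, where $\beta-a$ is a Brownian motion stopped by time 1. This gives (2) and the moment bounds.

If blocks $1,\dots,k-1$ have met, then $m_k=-(L^\top z)_k$, and block $k$ meets with probability $2\Phi(-|m_k|)\ge ce^{-|m_k|^2}$. Multiplying over $k$ gives (3). ∎

### A.2 Proofs of the results in Section 4

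Theorem 1 and Lemma 2 rely on Lemmas 3 and 4, which follow their proofs.

**Proof of Theorem 1.** Choose $J$ with $1/\lambda\le2^J<2/\lambda$. Set $V=|z|^2$, $b=8K^3/\lambda$ and $t_0=\lceil17K^2/\lambda\rceil$. Lemma 3 gives the drift condition of Lemma 4. If $V_0\le4b$, then Lemma 2 with $i=0$, followed by (3), gives $\Pr(T\le t_0)\ge e^{-CK^5(J+1)}$. Lemma 4 and the inequality $\lambda|z^0|^2\le|\Sigma^{-1/2}(X^0-Y^0)|^2$ complete the proof. ∎

**Proof of Lemma 2.** Let $\nu_a$ be the law at time 1 of Brownian motion started at $a$ and absorbed at zero. With respect to Lebesgue measure plus an atom at zero, it has density
$$f_a(0)=2\Phi(-a),\qquad f_a(s)=2\phi(s)e^{-a^2/2}\sinh(as)\quad(s>0).$$
Since $(\log\Phi)''\ge-1$ and $\sinh u\ge u$, we have $\partial_a^2\log f_a\ge-1-a^{-2}$. The score has mean zero, so Taylor's formula yields
$$\mathrm{KL}(\nu_a\,\|\,\nu_{(1+h)a})\le\tfrac12h^2(1+a^2),\qquad h\ge0.\tag{4}$$

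Define a second law $\widetilde{\Pr}$ for the path of $z$, with the same initial law and with phases $j=J,J-1,\dots,i+1$. Phase $j$ lasts $4K^22^j$ sweeps and follows the dynamics of Lemma 1 for the matrix $(Q+hI)/(1+h)$, where $h=2^{-j}$. This matrix has identity diagonal blocks and smallest eigenvalue at least $2^{-j-1}$.

Let $v_j$ be the value of $\widetilde{\mathbb E}|z|^2$ at the start of phase $j$, and $v_i$ its final value. Lemma 3 gives $v_{j-1}\le v_j/4+16K^32^j$. By induction $v_j\le64K^32^j$. The event $E$ in the statement therefore has $\widetilde{\Pr}(E)\ge1/2$.

The modification only divides each $m_k$ by $1+h$. By (4) and Jensen's inequality, sweep $s$ contributes at most $\frac12h^2(K+\widetilde{\mathbb E}|z^s|^2)$ to the relative entropy of the path laws. By Lemma 3, phase $j$ contributes at most
$$\tfrac12\,4^{-j}\Big(4K^32^j+K^22^{j+1}v_j+4K^22^j\cdot16K^32^j\Big)\le98K^5 .$$
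The claim follows from the entropy inequality $\widetilde{\Pr}(E)\log(1/\Pr(E))\le\mathrm{KL}(\widetilde{\Pr}\,\|\Pr)+\log2$. ∎

**Lemma 3.** *Let $G_t=B^tM^{-1}$. Then*
$$\|G_t\|\le K\min\Big\{4,\frac1{\lambda(t+1)}\Big\},\qquad\|B^t\|\le K\|G_t\|,\qquad\sum_{t\ge0}|B^tz|^2\le\frac{K^2|z|^2}\lambda,$$
*and $\mathbb E[|z^t|^2\mid z^0]\le|B^tz^0|^2+8K^3/\lambda$.*

*Proof.* Fix a vector $v$, and put $y_s=G_sv$ and $S_t=\sum_{s\le t}y_s$, with $S_{-1}=0$. Since $M(y_{s+1}-y_s)=-Qy_s$, we have $My_s+QS_{s-1}=v$. Take the inner product with $2y_s$, use $M+M^\top=I+Q$, and sum over $s$:
$$\sum_{s\le t}|y_s|^2=2\langle v,S_t\rangle-|S_t|_Q^2 .$$
The right side is at most $|v|^2/\lambda$. It is also at most $2|v|\big((t+1)\sum_{s\le t}|y_s|^2\big)^{1/2}$. Hence
$$\sum_{s\le t}|G_sv|^2\le\min\{4(t+1),1/\lambda\}\,|v|^2.\tag{5}$$
Replacing $M$ by $M^\top$ gives (5) for $G_s^\top$.

We now use a standard duality argument (cf. van Casteren, 1983). As $G_t=G_{t-s}MG_s$,
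$$(t+1)\langle u,G_tv\rangle=\sum_{s\le t}\langle G_{t-s}^\top u,MG_sv\rangle .$$
Cauchy–Schwarz and (5) give the first bound. The next two follow from $B^t=G_tM$ and (5). Finally, by (2),
$$z^t=B^tz^0+\sum_{s=1}^tG_{t-s}\xi^s.\tag{6}$$
The terms are orthogonal in $L^2$, with $\mathbb E|\xi^s|^2\le K$ and $\sum_t\|G_t\|^2\le8K^2/\lambda$. ∎

**Lemma 4.** *Let $V\ge0$ be a function of the coupled state. Suppose that $\mathbb E V_{t_0}\le V_0/4+b$ from every state, and that $\Pr(T\le t_0)\ge p$ whenever $V_0\le4b$. Then $\mathbb ET\le Ct_0\{\log(2+V_0/b)+1/p\}$.*

*Proof.* Observe the chain every $t_0$ sweeps. Outside $\{V\le4b\}$ the expectation of $V$ halves at each step, so that set is reached after at most $C\log(2+V_0/b)$ steps on average. One step after a visit, $\mathbb EV\le2b$, so by Jensen's inequality the expected return time is at most $C$. The expected number of visits before meeting is at most $1/p$. ∎

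### A.3 Proofs of Theorem 2 and Corollary 1

Here $K=F+1$, and $\mu$ is block 1. Let $v_k$ be the unit vector proportional to $\Delta_{kk}^{1/2}\mathbf 1$, and put $u_k=\langle v_k,z_k\rangle$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the $F$-dimensional space $\mathbf 1^\perp$. Define
$$x=\Pi\Big(-\sum_{l>k}u_l\Big)_{k=1}^K,\qquad w_k=x_k-x_{k-1},\qquad\mathcal E=|z|_Q^2,$$
with cyclic indices. Then $w_k=u_k$ for $k\ge2$, $\sum_kw_k=0$, and $|w|\asymp|x|$.

For a large constant $\ell$ and a small constant $\delta$, set
$$R=\delta\sqrt n,\qquad\rho=(\ell+|x|^2)^{1/2},\qquad g(\rho)=\int_\rho^Rs^{1-F}ds,\qquad\vartheta=\rho^{-1/4}+(\rho^2/n)^{1/4}.$$
On $\{\rho\le2R\}$ we have $\vartheta\le\ell^{-1/8}+\sqrt{2\delta}$, which can be made as small as needed.

Primes denote values after one sweep, and $\mathcal Df(z)=\mathbb E[f(z')\mid z]-f(z)$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. Let $\Gamma=\log n$ if $F=2$ and $\Gamma=1$ otherwise, so the claimed order is $\Gamma R^F$. We use Lyapunov functions in the manner of Lamperti (1960), based on Lemmas 5 and 6 below.

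**Proof of Theorem 2.** The order of $\lambda$ is given by Lemma 5.

*Moments.* We have $z^0\sim N(0,Q^{-1}/2)$, and invariance of $\pi$ gives
$$B^tQ^{-1}(B^t)^\top=Q^{-1}-\sum_{s<t}G_sG_s^\top.\tag{7}$$
By Burkholder's inequality in Hilbert space and Lemma 3, the sum in (6) has $L^p$ norm at most $C_p\sqrt{\min(t,n)}$. Together with (7), this shows that $|x^t|$ has $L^p$ norm $O(\sqrt n)$ for all $t$.

The $L^p$ norm of $\mathcal E^0$ is $O(d)$. By Lemma 5(ii) and $\log d\le\sqrt n$, there is $t_1\asymp\sqrt n$ such that
$$\|\mathcal E^t\|_{L^p}\le C_p,\qquad\|z^t\|_{L^p}\le C_p\sqrt n\qquad(t\ge t_1).\tag{8}$$
By (7) and Lemma 5(iv), $u_K(B^{t_1}z^0)$ is Gaussian with variance at least $cn-Ct_1$. The remaining part of $u_K(z^{t_1})$ is $O(n^{1/4})$ in $L^2$. For small $\delta$, the event $\mathcal A=\{\rho^{t_1}\ge R\}$ thus has probability at least $3/4$. From now on, constants in this proof may depend on $\ell$ and $\delta$.

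*Lower bound.* Let $\omega$ be smooth with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. With $H_0$ and $A$ from Lemma 6, put
$$U=\omega(\rho/R)\,(g+H_0)+A\rho^{-F-1}\mathcal E .$$
For $\rho\le R/2$ we have $|H_0|\le g/2$, since $\vartheta$ is small. Hence $U\ge c\Gamma$ on $\{\rho<\ell\}$, and $U\ge-CR^{2-F}=-o(\Gamma)$ everywhere.

If $|z|\le n$, then $x'-x$ has bounded moments by Lemma 5(i). There are two cases.

- If $\ell\le\rho\le R/4$, the cutoff is reached with negligible probability. By Lemma 6(a), $\mathcal DU$ is bounded above by a negligible quantity.
- If $\rho\ge R/4$, use that the first term of $U$ has gradient $O(\rho^{1-F})$ and Hessian $O(\rho^{-F})$. Taylor's formula gives $\mathcal DU\le CR^{-F}(1+R|z|/n+\mathcal E)$.

By (8) and $|U|\le C(\log n+\mathcal E)$, states with $|z|>n$ contribute negligibly in expectation. Let $\sigma$ be the first time after $t_1$ at which $\rho<\ell$. Summing the drifts up to $\min(\sigma,t)$ on $\mathcal A$, and using (8), we obtain
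$$c\,\Gamma\,\Pr(\mathcal A,\ \sigma\le t)\le o(\Gamma)+CtR^{-F}.$$
On $\mathcal A$ we have $T\ge\sigma$. Taking $t$ to be a small multiple of $\Gamma R^F$ gives $\Pr(T>t)\ge1/2$.

*Upper bound.* Put
$$f=g(\rho)-g(R/2)-H+\zeta R^{-F}\rho^2,\qquad W=\max(f,0)\,\mathbb 1\{\rho<R\}.$$
For a small constant $\zeta\in(0,1)$ we have $f\le0$ on $\{R\le\rho\le2R\}$. Also $W\le C\Gamma$.

If $W>0$, then $\mathcal E\le CR^3\log n$, so $|z|\le n$. A jump to $\rho'>2R$ then contributes negligibly, and $\mathcal DW\ge\mathcal Df$ up to a negligible error. If $W=0$, then $\mathcal DW\ge0$. Both parts of Lemma 6 now give
$$\mathcal DW\ge cR^{-F}\,\mathbb 1\{W>0\}-C\,\mathbb 1\{|z|\le C\}.$$
By (3), the expected number of visits before $T$ to any fixed ball about the origin is bounded. Summing drifts, the expected number of visits to $\{W>0\}$ before $T$ is at most $C\Gamma R^F$.

For each constant $C_1$, the set $\mathcal G=\{\rho\le R/4,\ \mathcal E\le C_1\}$ is contained in the union of $\{W>0\}$ and a fixed ball. Therefore, from any initial state,
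$$\sum_{s<t}\Pr(z^s\in\mathcal G)\le C\Gamma R^F+t\Pr(T\le t).\tag{9}$$

Now start from $|z^0|^2\le32K^3/\lambda$. Lemma 3 gives $\mathbb E|z^s|^2\le Cn$ for all $s$. Apply Lemma 2 to the sweeps preceding time $s$, with $2^J$ a large multiple of $n$ and $2^i$ a small one. It gives $\Pr(\rho^s\le R/4)\ge c$ for all $s\ge Cn$. For such $s$, Lemma 5(ii) gives $\mathbb E\mathcal E^s\le C$. Choosing $C_1$ large, we get $\Pr(z^s\in\mathcal G)\ge c/2$.

By (9), $\Pr(T\le t_0)\ge c/4$ when $t_0$ is a large multiple of $\Gamma R^F$. Apply Lemma 4 from time $t_1$, with $V=|z|^2$ and $b=8K^3/\lambda$. Its logarithmic term has bounded expectation by (8). ∎

**Lemma 5.** *In Regime 1, for large $n$, we have $\lambda\asymp1/n$ and, with $\eta_k=\langle v_k,\xi_k\rangle$:*

*(i) $x'-x=\Pi\eta+O((|z|+|\xi|)/n)$.*

*(ii) $|z|\le C(|x|+\sqrt{\mathcal E})$ and $\mathcal E'\le(1-c)\mathcal E+C(|x|^2/n+|\xi|^2)$.*

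*(iii) If $|x|^2\le n$, then $0\le1-\mathbb E[\eta_k^2\mid z]\le C(1+\mathcal E)/w_k^2$.*

*(iv) Under $N(0,Q^{-1})$, the variance of $u_K$ is at least $cn$.*

*Proof.* For $z=\Delta^{1/2}(\mu,a)$,
$$|z|_Q^2=\tau_0\sum_o\Big(\mu+\sum_ka_{k,i_k[o]}\Big)^2+\sum_k\tau_k|a_k|^2 .$$
The last sum is at least $(c/n)\sum_{k\ge2}|z_k|^2$. The triangle inequality gives $|z_1|\le|z|_Q+\sum_{k\ge2}|z_k|$. Hence $\lambda\ge c/n$.

Every row sum of an off-diagonal block of $\Sigma^{-1}$ equals $\tau_0$ times the number of observations involving that row's parameter. This is the corresponding diagonal entry up to a factor $1+O(1/n)$. It follows that
$$Q_{kl}v_l=v_k+O(1/n)\quad\text{for all }k,l.\tag{10}$$
Thus $|Qy|\le C|y|/n$ on the $F$-dimensional space $\mathcal N=\{(c_kv_k)_k:\sum_kc_k=0\}$. This gives $\lambda\le C/n$. It also gives (iv), because the variance is at least $u_K(y)^2/|y|_Q^2$ for every $y\ne0$.

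Projecting the update of block $k$ on $v_k$ and using (10),
$$\sum_{l\le k}u_l'+\sum_{l>k}u_l=\eta_k+O((|z|+|\xi|)/n).$$
Subtracting $\sum_lu_l'$ and applying $\Pi$ proves (i).

By the eigenvalue assumption, the orthogonal projection onto $\mathcal N$ is within $O(1/n)$ of the projection onto the lowest $F$ eigenvectors of $Q$. So $\mathrm{dist}(z,\mathcal N)\le C(|Qz|+|z|/n)$. The map $z\mapsto\hat z=(w_kv_k)_k$ is a projection onto $\mathcal N$ of bounded norm. For large $n$ we conclude that
$$|z-\hat z|\le C(|Qz|+|x|/n).\tag{11}$$
Since $|Qz|^2\le K\mathcal E$, the first part of (ii) follows. Moreover, (11) gives $\mathcal E\le C(|x|^2/n+|Qz|^2)$. With (1), this yields $|Bz|_Q^2\le(1-c)\mathcal E+C|x|^2/n$. Equation (2) and Young's inequality give the second part.

For (iii), write $m_k=w_kv_k+r_k$. We have $m_k=z_k'-\xi_k$ and $z'-z=M^{-1}(\xi-Qz)$, so (11) gives $\mathbb E|r_k|^2\le C(1+\mathcal E)$. By the maximal inequality, absorption has probability at most $|m_k|^{-2}$. Hence the conditional variance of $\eta_k$ is at least $1-(1+|r_k|^2)/|m_k|^2$. Its deficit from 1 is therefore at most $4(1+|r_k|^2)/w_k^2$ when $|r_k|\le|w_k|/2$, and this bound is trivial otherwise. ∎

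**Lemma 6.** *For $\ell$ large and $\delta$ small, there is a function $H=H_0(x)+A\rho^{-F-1}\mathcal E$ satisfying*
$$|H_0|\le C\vartheta\rho^{2-F},\qquad|\nabla^jH_0|\le C(1+\vartheta)\rho^{2-F-j}\quad(j=1,2),$$
*with $A,C>0$ independent of $\ell$ and $\delta$, such that for $|z|\le n$:*

*(a) if $\ell\le\rho\le R$, then $|\mathcal Dg|+R^{-F}|\mathcal D(\rho^2)-F|+\mathcal DH\le0$;*

*(b) if $\rho<\ell$, then $|\mathcal Dg|+|\mathcal D(\rho^2)|+\mathcal DH\le C_\ell-c_\ell\,\mathcal E$.*

*Proof.* The increment $x'-x$ has bounded moments. Along the segment from $x$ to $x'$, the value of $\rho$ changes by a factor of at most $1+|x'-x|/\sqrt\ell$. This controls all Taylor remainders below. With Lemma 5(ii) it also gives, for large $\ell$ and all $\rho\le R$,
$$\mathcal D(\rho^{-F-1}\mathcal E)\le\rho^{-F-1}(C-c\,\mathcal E).\tag{12}$$

Let $\ell\le\rho\le R$, and put
$$\iota=\mathbb 1\{\min_k|w_k|\le\sqrt\rho\},\qquad e=\iota+\mathcal E/\rho+\vartheta^2 .$$
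The $\eta_k$ are centered and uncorrelated, so Lemma 5(iii) shows that $\Pi\eta$ has covariance $\Pi+O(e)$. The remainder in Lemma 5(i) is controlled by $\rho(1+|z|)/n\le C(\vartheta^2+\mathcal E/\rho)$. Also $\ell/\rho^2\le1/\rho\le\vartheta^2$. Taylor expansion in dimension $F$ now gives, for each fixed $a$,
$$\mathcal D(\rho^a)=\tfrac12a(a+F-2)\rho^{a-2}+O(\rho^{a-2}e),\qquad\mathcal Dg=O(\rho^{-F}e).\tag{13}$$
The leading coefficient is nonzero at $a=7/4-F$ and at $a=5/2-F$. So there is a combination $H_1=c_1\rho^{7/4-F}+c_2n^{-1/4}\rho^{5/2-F}$ with
$$\mathcal DH_1=-\rho^{-F}\vartheta+O(\rho^{-F}e).\tag{14}$$

It remains to compensate for $\iota$, which marks states where some block is close to meeting. Let
$$\chi=\rho^{1/2-F}\sum_k(w_k^2+\rho)^{1/2}.$$
Then $\chi=O(\rho^{3/2-F})$, $\nabla\chi=O(\rho^{1/2-F})$, $\nabla^3\chi=O(\rho^{-F-1/2})$, and
$$\nabla^2\chi=\rho^{3/2-F}\sum_k(w_k^2+\rho)^{-3/2}\,\nabla w_k\nabla w_k^\top+O(\rho^{-F-1/2}).$$
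We have $\max_k|w_k|\ge c\rho>\sqrt\rho$. If $\iota=1$, there is therefore a $k$ with $|w_k|\le\sqrt\rho<|w_{k-1}|$. For this $k$, Lemma 5(iii) gives $\mathbb E(\eta_k-\eta_{k-1})^2\ge1-C(1+\mathcal E)/\rho$. The other terms in the sum are positive semidefinite, so
$$\mathcal D\chi\ge\rho^{-F}\big(c\,\iota-C\mathcal E/\rho-C\vartheta^2\big).\tag{15}$$

Set $H_0=H_1-A_1\chi$. Choose $A_1$ large enough to cancel the terms in $\iota$, and then $A$ large enough to cancel those in $\mathcal E/\rho$. By (12)–(15), the left side of (a) is at most $\rho^{-F}(-\vartheta+C\vartheta^2)\le0$. For (b), the terms depending only on $x$ have bounded drift, and (12) applies. ∎

**Proof of Corollary 1.** The first paragraph of the proof of Lemma 5 holds for every design, and gives $\lambda\ge c/\max_kn_k$. Since $\mathbb E|\Sigma^{-1/2}(X^0-Y^0)|^2=2d$, the result follows from Theorem 1. ∎

### A.4 Proof of Theorem 3

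Let $D_k$ and $D_\mu$ be the differences between the chains in $a_k$ and $\mu$, and let $D=(D_k)_k$. When $a_k$ is updated, the conditional means differ by
$$m=-\frac{A_kD+n_kD_\mu\mathbf 1}{n_k+\kappa_k},\qquad(A_kD)_i=\sum_{o:\,i_k[o]=i}\ \sum_{l\ne k}D_{l,i_l[o]}.\tag{16}$$
The conditional variance $\sigma^2$ of each coordinate does not depend on $N$.

Take any maximal coupling $(X,Y)$ of $N(m_i/2,\sigma^2)$ and $N(-m_i/2,\sigma^2)$, with $m_i>0$. On failure $X>0>Y$, and $X/\sigma$ has density proportional to $\phi(s)\sinh(m_is/2\sigma)$. This law dominates the Rayleigh law in likelihood ratio order. Hence, for either sign of $m_i$,
$$\mathbb E|X-Y|=|m_i|,\qquad\Pr(X=Y)=2\Phi\Big(-\frac{|m_i|}{2\sigma}\Big),\qquad\Pr(|X-Y|\ge\sigma)\ge e^{-1/2}\Pr(X\ne Y).\tag{17}$$

**Proof of Theorem 3(a).** Put $\alpha_k=n_k/(n_k+\kappa_k)$, $b_k=\alpha_k/(1+\alpha_k)$ and $s_k=n_k\|D_k\|_1$. By (16) and (17), the updated $s_k$ has conditional mean at most $\alpha_k(\sum_{l\ne k}s_l+N|D_\mu|)$. The hypothesis is $\sum_kb_k<1$, which gives $\alpha_k\sum_{l\ne k}b_l<b_k$. So $\max_k\mathbb Es_k/b_k$ contracts at each sweep, up to an input bounded by $CN\,\mathbb E|D_\mu|$.

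With balanced levels, $\mu$ and the $F$ block averages form a Gibbs sampler of their own (Papaspiliopoulos et al., 2020). Its target precision is $N$ times a fixed positive definite matrix. Under any coupling, their differences therefore follow a fixed stable linear recursion, with noise of mean absolute size $O(N^{-1/2})$. Setting $V=N^{-1/2}(\|D\|_1+N|D_\mu|)$, we obtain, for some $\theta<1$,
$$\mathbb EV_t\le C\theta^tV_0+b.\tag{18}$$

Suppose $V_0\le4b$, and let $t_0$ be a large multiple of $\log N$. Let $\Pr^*$ be the law under which each update of $\mu$ is conditioned on success. Under $\Pr^*$ the input vanishes, so $\mathbb E^*V$ decays geometrically. By Markov's inequality and (17), with $\Pr^*$-probability at least $1/2$ we have $T\le t_0$ and the sum of $V$ over all updates of $\mu$ is at most $C$.

Each update of $\mu$ succeeds with probability at least $2\Phi(-CV)\ge e^{-C'(V+V^2)}$. On the event just described, the product of these probabilities is bounded below. Hence $\Pr(T\le t_0)\ge c$.

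From the stationary start, $\mathbb EV_0=O(\sqrt N)$, so $\mathbb EV_{t_0}=O(1)$ by (18). Lemma 4, applied from time $t_0$, gives the claim. ∎

**Proof of Theorem 3(b).** We use Lemmas 7 and 8 below. Choose $\epsilon\in(0,1/4)$ so small that, with
$$\tilde n_k=n_k-2-2\epsilon,\qquad\alpha_k=\frac{\tilde n_k}{n_k+\kappa_k},\qquad b_k=\frac{\alpha_k}{1+\alpha_k},$$
we have $\sum_kb_k>1$. Then $\alpha_k\sum_{l\ne k}b_l>b_k$ for every $k$. Fix a design satisfying Lemma 7.

Number the successive factor updates $j=1,2,\dots$. Update $j$ concerns factor $k(j)$, has mean difference $m^{(j)}$, and produces the difference $D^{(j)}$. Put
$$s_j=\tilde n_{k(j)}\|D^{(j)}\|_1,\qquad q_j=\sum_i\min(1,|m^{(j)}_i|).$$
We apply Lemma 8 with finitely many values of $\delta$. By a union bound, its conclusions hold throughout the first $e^{cN}$ sweeps with probability at least $1-e^{-cN}$. We work on this event.

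Choose $\delta_1>0$ such that $q_1\ge\delta_1N$, and such that $|\operatorname{supp}D^{(j)}|\ge\delta_0N/F$ forces $q_j\ge\delta_1N$. This is possible by Lemma 8(ii). Iterating Lemma 8(iii) and then using Lemma 8(i), we find $\delta_2>0$ such that
$$q_j\ge\delta_1N\quad\Longrightarrow\quad s_{j'}\ge\delta_2N\ \text{ for }j\le j'\le j+F.\tag{19}$$

We claim that $s_j\ge b_{k(j)}\delta_2N$ for all these $j$, which rules out a meeting. For $j\le F$ this follows from (19). For larger $j$ we argue by induction.

- If the previous $F-1$ blocks have more than $\delta_0N$ nonzero differences in total, (19) applies again.
- Otherwise Lemma 7 applies, with $k=k(j)$. Since $A_kD$ vanishes on at least half of the levels, adding a constant vector cannot decrease its $\ell^1$ norm. By (16), Lemma 7 and Lemma 8(i),
$$s_j\ge\alpha_k(s_{j-1}+\dots+s_{j-F+1})-\tilde n_k\delta N\ge\Big(\alpha_k\delta_2\sum_{l\ne k}b_l-\tilde n_k\delta\Big)N .$$
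For $\delta$ small, this is at least $b_k\delta_2N$. ∎

**Lemma 7.** *For every $\epsilon>0$ there is $\delta_0>0$ such that a random design has the following property with probability tending to one. For every $k$ and every $D$ with at most $\delta_0N$ nonzero entries outside block $k$, the vector $A_kD$ vanishes on at least half of the levels, and*
$$\|A_kD\|_1\ge\sum_{l\ne k}(n_l-2-2\epsilon)\|D_l\|_1 .$$

*Proof.* The first assertion holds for small $\delta_0$ because the $n_k$ are bounded.

Consider the graph joining each observation to its $F$ levels, and fix $\epsilon'>0$. There are at most $(CN/v)^v$ vertex sets of size $v$. Each contains at most $Fv$ pairs (observation, factor). For $v\le\delta'N$ with $\delta'$ small, each such pair is assigned a level in the set with conditional probability at most $Cv/N$. The probability that some set of size $v\le\delta'N$ spans more than $(1+\epsilon')v$ edges is thus at most
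$$\sum_{1\le v\le\delta'N}\big(C(v/N)^{\epsilon'}\big)^v .$$
This tends to zero for small $\delta'$. Assume that there is no such set.

Let $S$ be a set of at most $\delta_0N$ levels outside factor $k$. Suppose it has $e$ incident edges, leading to $r$ observations, which belong to $g$ distinct levels of factor $k$. These $|S|+r+g$ vertices span $e+r$ edges. Since $r,g\le C|S|$, small choices of $\epsilon'$ and $\delta_0$ give
$$e-g\le(1+\epsilon)|S|.\tag{20}$$

The remaining step is the argument of Berinde et al. (2008). List the edges at levels outside factor $k$ with nonzero difference, in decreasing order of $|D|$. Each edge points, through its observation, to a level of factor $k$. Call it a repeat if an earlier edge points to the same level. By (20), the first $s$ levels account for at most $(1+\epsilon)s$ repeats. Summation by parts bounds the total weight $|D|$ of the repeats by $(1+\epsilon)\sum_{l\ne k}\|D_l\|_1$. By the triangle inequality, $\|A_kD\|_1$ is at least the total weight of all edges minus twice that of the repeats. ∎

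**Lemma 8.** *For every $\delta>0$ there is $\varphi(\delta)\in(0,\delta]$ such that each of the following holds with probability at least $1-e^{-c_\delta N}$ for large $N$, uniformly in $j$ and in the coupling:*

*(i) $\|D^{(j)}\|_1\ge\|m^{(j)}\|_1-\delta N$.*

*(ii) $|\operatorname{supp}D^{(j)}|\le Cq_j+\delta N$, with $C$ independent of $\delta$.*

*(iii) If $q_j\ge\delta N$, then $q_{j+1}\ge\varphi(\delta)N$.*

*Moreover $q_1\ge cN$ with probability at least $1-e^{-cN}$.*

*Proof.* Given the past, $\sum_i\operatorname{sign}(m_i)(D_i^{(j)}-m_i)$ is a difference of two centered Gaussian variables of variance $O(N)$. This gives (i). Part (ii) follows from (17), independence and Hoeffding's inequality.

Each chain is marginally stationary. The posterior covariance of $a$ is bounded, and $\mu$ has posterior variance $O(1/N)$. Outside an exponentially unlikely event we therefore have $|m^{(j)}|^2\le CN$, and $|D_\mu|\le1$ at update $j+1$.

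Suppose $q_j\ge\delta N$. For a large constant $C_\delta$, the coordinates with $|m_i|>C_\delta$ contribute at most $\delta N/2$ to $q_j$. Given the past, set
$$p_i=\inf_y\Pr(|D_i^{(j)}-y|\ge\sigma/2).$$
An open interval of length $\sigma$ cannot contain both $0$ and a point of modulus at least $\sigma$. So (17) gives $p_i\ge c_\delta\min(1,|m_i|)$ when $|m_i|\le C_\delta$. Hence $\sum_ip_i\ge c_\delta'N$.

Let $q(u)$ be the value of $q_{j+1}$ when $D_\mu$ is replaced by a fixed number $u$. If a level of the next factor shares an observation with level $i$, then by (16) its term in $q(u)$ has conditional mean at least $cp_i$. Degrees are bounded, so $\mathbb Eq(u)\ge c\sum_ip_i$.

Each of the independent variables $D^{(j)}_i$ affects a bounded number of terms of $q(u)$. McDiarmid's inequality gives $q(u)\ge c_\delta''N$, except with exponentially small probability. Since $q$ is $CN$-Lipschitz, a fixed finite grid extends this bound, with a smaller constant, to all $u\in[-1,1]$. This proves (iii).

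At time zero, given the other differences, the coordinates of $D_F$ are independent Gaussians of fixed variance. The same argument then applies with all $p_i\ge c$, and gives the bound on $q_1$. ∎
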